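\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\les}{\lesssim}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Minimization of the high eigenvalues of a mixture of two conductors at small contrast: the exponent $4/3$ in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} Two materials of conductivities $\alpha$ and $\alpha(1+\e)$ fill a bounded domain with negligible boundary, in proportions $1-\theta$ and $\theta$, where $0<\theta<1$. We minimize the $j$-th Dirichlet eigenvalue over all mixtures, for fixed small $\e$ and $j\to\infty$. In dimension $d\ge2$, its ratio to the unperturbed eigenvalue is asymptotically $1+\theta\e+O(\e^{4/3}|\log\e|^4)$, uniformly in the mixture. In the plane this exponent is exact: the minimum lies at least $c\e^{4/3}$ below $1+\theta\e$. In dimension three it lies at least $\e^{5/3+o(1)}$ below. In both dimensions the minimum therefore has no second order expansion, and mixtures adapted to the wavelength do better than any fixed composite.

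\section{Introduction}

Let $\Omega\subset\R^d$ be a bounded domain with $|\partial\Omega|=0$. For a measurable set $B\subset\Omega$, let $\lambda_1(B)\le\lambda_2(B)\le\dots$ be the eigenvalues of
\[
-{\rm div}\big(\alpha(1+\e\one_B)\nabla u\big)=\lambda u\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\]
Given $\theta\in(0,1)$, we study
\[
m_j(\e)=\inf\big\{\lambda_j(B)/\lambda_j(\emptyset)\ ;\ |B|=\theta|\Omega|\big\}.
\]
This number does not depend on $\alpha$, which we set equal to $1$.

Most earlier work concerns $j=1$. Cox and Lipton \cite{CL} relaxed the problem by homogenization. Casado-D\'iaz \cite{CD} showed that, among smooth simply connected domains with connected boundary, only balls admit a minimizing set. Conca, Laurain and Mahadevan \cite{CLM} and Laurain \cite{L} used the first order expansion in $\e$ to understand the ball at small contrast.

For general domains, Conca, Dambrine, Mahadevan and Quintero \cite{CDMQ} expanded $\lambda_1(B)$ to second order, with a remainder that is uniform in $B$. Because of this uniformity, one may minimize the expansion in place of the eigenvalue. Their proof uses the distance from $\lambda_1(\emptyset)$ to the rest of the spectrum. For large $j$ the perturbation is much larger than the spacing of the eigenvalues, and we ask what remains of the uniform expansion.

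For a \emph{fixed} mixture, classical or homogenized, Weyl's law for measurable coefficients \cite{BS} shows that $\lambda_j/\lambda_j(\emptyset)$ tends to $1+\theta\e+O(\e^2)$. An optimal mixture, however, may depend on $j$ and resonate with the eigenfunctions. On an interval this changes even the first order term: repeating a design $j$ times gives $m_j\le m_1$, and the slope of $m_1$ at $\e=0$ is less than $\theta$.

For $d\ge2$, Frank, Lewin, Lieb and Seiringer \cite{FLLS} proved a uniform second order estimate for the energy of a Fermi sea in a potential. That energy corresponds to a sum of eigenvalues, and taking differences recovers only an error $O(\e)$ for a single one. H\"older continuity of the integrated density of states in the coupling constant is known for random potentials \cite{HKS}. Bounds on the band gaps of two-phase media on given lattices are computed in \cite{RT}.

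We show that for $d=2$, small $\e$ and all sufficiently large $j$,
\[
c\,\e^{4/3}\le 1+\theta\e-m_j(\e)\le C\,\e^{4/3}|\log\e|^4 .
\]
The upper bound holds for all $d\ge2$. For $d=3$ we prove the lower bound $\e^{5/3+s}$ for every $s>0$. We do not decide whether a logarithm is needed for $d=2$, and we do not determine the exact exponent for $d\ge3$.

Section 2 states the results and reduces them to periodic media. Section 3 proves the uniform estimate. It linearizes the symbol on small patches of a sphere, as in multidimensional bosonization \cite{HKM}, and uses a bilinear estimate in weighted norms like those of \cite{Bo}. Section 4 constructs the mixtures. They exploit Kohn's anomaly \cite{K} in many directions at once; sums of gratings of equal wavelength also occur in the design of photonic quasicrystals \cite{RJ}. In dimension three, a second family of gratings is added to flatten the surface of constant energy.

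\section{Expansion of the high eigenvalues with respect to the contrast}

\subsection{Main estimates}

\begin{theorem}\label{T1}
Let $d\ge2$. There are $C,\e_0>0$ depending only on $d$, and a sequence $r_j\to0$ depending only on $\Omega$, such that for $0<\e\le\e_0$, all $j$ and all measurable $B\subset\Omega$,
\[
\Big|\frac{\lambda_j(B)}{\lambda_j(\emptyset)}-1-\e\frac{|B|}{|\Omega|}\Big|\le C\e^{4/3}|\log\e|^4+r_j .
\]
\end{theorem}

\begin{theorem}\label{T2}
Let $\theta\in(0,1)$ and $s>0$. There is $c=c(\theta)>0$ such that, for $0<\e\le\e_0(\theta,s)$,
\[
\limsup_{j\to\infty}m_j(\e)\le1+\theta\e-
\begin{cases}c\,\e^{4/3}&\text{if }d=2,\\ \e^{5/3+s}&\text{if }d=3.\end{cases}
\]
\end{theorem}

We write $p=-i\nabla$, and $\langle f\rangle$ for the mean of a periodic function. A periodic operator on $L^2(\R^d)$ decomposes into Bloch fibres. Its trace per unit volume $\tau$ is $(2\pi)^{-d}$ times the integral of the traces of the fibres. We denote the operator norm by $\|Y\|$, and put
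\[
\|Y\|_2^2=\tau(Y^*Y)=\int\big\langle|Y(\cdot+z,\cdot)|^2\big\rangle\,dz,
\]
where $Y(x,x')$ is the kernel. The integrated density of states of a periodic conductivity $a$ is $N(a;\lambda)=\tau\,\one(p\cdot ap<\lambda)$. In particular $N(1;\lambda)=c_d\lambda^{d/2}$. Implicit constants never depend on the lattice.

\begin{proposition}\label{P1}
Let $d\ge2$, and let $b$ be real and periodic, with $\langle b\rangle=0$ and $|b|\le\e\le\e_0(d)$. Then for all $\lambda>0$,
\[
|N(1+b;\lambda)-c_d\lambda^{d/2}|\le C(d)\,\e^{4/3}|\log\e|^4\lambda^{d/2}.
\]
\end{proposition}

\begin{proposition}\label{P2}
Let $G=c\e^{4/3}$ with $c>0$ small if $d=2$, and $G=\e^{5/3+s}$ with $s>0$ fixed if $d=3$. For small $\e$ there are $\lambda>0$ and a real $b$, periodic for a cubic lattice, such that $\langle b\rangle=0$, $|b|\le\e$ and
$N(1+b;\lambda)\ge(1+G)c_d\lambda^{d/2}$.
\end{proposition}

Since $N$ is constant on spectral gaps, Proposition \ref{P1} also bounds the relative width of every band gap by $C\e^{4/3}|\log\e|^4$, whatever the lattice.

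\subsection{Reduction to periodic mixtures}

Let $Q$ be a cube and let $1\le a\le2$ on $Q$, extended periodically. The Dirichlet and Neumann counting functions of $Q$ satisfy, for large $\lambda$,
\begin{equation}\label{cube}
N^D(\lambda)\le|Q|N(a;\lambda)\le N^N(\lambda)\le N^D(\lambda+C_Q\lambda^{2/3})+C_Q\lambda^{d/2-1/3}.
\end{equation}
The first two inequalities are inclusions of form domains. For the third, write $1=\varphi^2+\psi^2$, with $\varphi$ compactly supported in $Q$ and $\psi$ supported in a boundary layer of width $w\approx\lambda^{-1/3}$. The isometry $u\mapsto(\varphi u,\psi u)$ raises the Rayleigh quotient by $O(w^{-2})$. Cutting the layer into Neumann cubes of side $w$ shows that it contributes $O(w\lambda^{d/2})$ eigenvalues.

\begin{proof}[Proof of Theorem \ref{T1}]
Apply Dirichlet--Neumann bracketing to a fixed grid of cubes, and use \eqref{cube} and Proposition \ref{P1} in each cube. A cube on which $B$ has proportion $\theta_Q$ contributes
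\[
c_d|Q|\lambda^{d/2}\big(1-\tfrac d2\e\theta_Q+O(\e^{4/3}|\log\e|^4)+o(1)\big),
\]
where $o(1)\to0$ as $\lambda\to\infty$, uniformly in $B$ and $\e$. The cubes meeting $\partial\Omega$ have arbitrarily small total volume when the grid is fine. Summing and inverting the counting function gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Apply Proposition \ref{P2} with $\frac12\min(\theta,1-\theta)\e$ and $s/2$ in place of $\e$ and $s$. Put $\bar a=1+\theta\e$. Then $\bar a(1+b)$ takes values in $[1,1+\e]$, so it is a weak-$*$ limit of two-valued conductivities $1+\e\one_B$ with the same period and mean. The forms converge on every finite dimensional space of trial functions. By Fatou's lemma, one of these conductivities satisfies
$N(a;\bar a\lambda)\ge(1+G/2)c_d\lambda^{d/2}$.

Fill each cube of a grid contained in $\Omega$ with $m^d$ rescaled periods of $a$. Fill the rest of $\Omega$ in any way with proportion $\theta$. The rescaled levels are proportional to $m^2$, so consecutive ones have ratio tending to $1$. Apply \eqref{cube} at these levels, let $m\to\infty$, and refine the grid. This gives $\limsup m_j\le\bar a(1+G/2)^{-2/d}$.
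\end{proof}

\section{Uniform estimate of the remainder}

We prove Proposition \ref{P1}. By scaling, $\lambda=1$. Set
\[
\rho=\e^{2/3},\qquad\delta=\rho^2=\e^2/\rho,\qquad\ell=|\log\e| .
\]
The frequencies of $b$ below $\rho$ will be absorbed into transport operators, which can be solved exactly. The other frequencies will be a small perturbation outside a space of dimension $O(\delta\ell^4)$ per unit volume.

\subsection{The transport operators}

Fix an even real $\chi\in C_c^\infty(B(0,1))$ with $\int\chi^2=1$, and let $\chi_k=\chi((p-k)/\rho)$. In this section $dk$ and $dl$ denote $\rho^{-d}$ times Lebesgue measure. Thus $Tu=(\chi_ku)_{k\in\R^d}$ is an isometry into $L^2(dk;L^2)$, and $\Pi=TT^*$ is a projection.

For a function $f$, the operator $f^\flat=\int\chi_kf\chi_k\,dk$ is multiplication by the convolution of $f$ with a probability density, whose Fourier transform is $(\chi*\chi)(\xi/\rho)$. Put
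\[
V=b^\flat,\qquad U=b-V^\flat .
\]
Then $|V|\le\e$, $\langle V\rangle=0$, the frequencies of $V$ satisfy $|\xi|\le2\rho$, and
\begin{equation}\label{U}
|\hat U(\xi)|\les\min(1,|\xi|/\rho)\,|\hat b(\xi)| .
\end{equation}
Let $\cS=\{||k|-1|\le4\rho\}$, $\cS'=\{||k|-1|\le2\rho\}$ and $v_k=k/|k|$. The image of $dk$ on $\cS$ under $k\mapsto v_k$ is $O(\rho^{1-d})$ times the measure $dv$ of the sphere. Define
\[
H_k=\begin{cases}2(v_k\cdot p-1)+V=p^2-1-|p-v_k|^2+V,&k\in\cS,\\ p^2-1,&k\notin\cS.\end{cases}
\]
Let $\om(s)=\delta+|s|$ and $\om_k=\om(H_k)$. We write $H$ and $\om$ for the direct integrals of these operators.

Let $k\in\cS$ and $v=v_k$. Then
\begin{equation}\label{flow}
e^{ihH_k}w(x)=e^{-2ih+i\Phi_v(x,h)}w(x+2hv),\qquad\Phi_v(x,h)=\int_0^hV(x+2tv)\,dt .
\end{equation}
On each line parallel to $v$, a unimodular factor conjugates $H_k$ to $-2i\,d/dt$. Since $\int(\om(s)+s^2)^{-1}ds\les\ell$, the Fourier transform on the line gives
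\begin{equation}\label{sob}
|w(x)|^2\les\ell\int_\R\big(|\om_k^{1/2}w|^2+|H_kw|^2\big)(x+tv)\,dt .
\end{equation}
Similarly, use $|\hat w(s)|^2\les\rho^{-1}\int(1+\rho|t|)^2|w|^2dt$ for $|s|\le1$, and Plancherel's theorem for $|s|>1$. Applied to the columns and rows of a kernel, this gives
\begin{equation}\label{kato}
\|\om_k^{-1/2}Y\|_2^2+\|Y\om_k^{-1/2}\|_2^2\les\frac\ell\rho\int(1+\rho|z|)^2\big\langle|Y(\cdot+z,\cdot)|^2\big\rangle\,dz .
\end{equation}

The letter $\eta$ runs over the powers of $2$ in $[\delta,1]$. We set $M_{k,\eta}=\eta\int_0^{1/\eta}e^{ihH_k}dh$, so that
\begin{equation}\label{M}
|1-M_{k,\eta}|^2\les\om_k/\eta,\qquad|H_kM_{k,\eta}|^2\les\eta\,\om_k .
\end{equation}
A multiplier $m_k(p)$ is called \emph{adapted} if it is supported in $B(k,\rho)$ and $|\partial^\gamma m_k|\les\rho^{-|\gamma|}$. Its kernel is then $O(\rho^d(1+\rho|z|)^{-n})$ for every $n$.

\begin{lemma}\label{L1}
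Let $m_k=\chi_k$ for all $k$, or let $m_k$ be adapted and vanish for $k\notin\cS'$. Let $X$ be the operator with blocks $X_{kl}=m_k\chi_l$. Then
\begin{equation}\label{a}
\|\om^{1/2}X\om^{-1/2}-X\|_2^2\les\delta\ell^2 .
\end{equation}
In the second case we also have
\begin{equation}\label{b}
\sum_\eta\frac\eta{\rho^2}\iint\big\|[p,M_{k,\eta}]X_{kl}\om_l^{-1/2}\big\|_2^2\,dk\,dl\les\delta\ell^2 .
\end{equation}
Finally, for $|t|\les\delta$ and $P_t=\one(H<t)$,
\begin{equation}\label{c}
\|[P_t,\Pi]\|_2^2\les\delta\ell^2,\qquad\tau(T^*P_tT)=c_d+O(\delta).
\end{equation}
\end{lemma}

\begin{proof}
{\sc Step 1: the phases.} Let $0\le h\le1/\delta$ and
\[
\Theta(v,h)=\sum_\xi|\hat V(\xi)|^2\frac{h^2|\xi|^2}{(1+h|v\cdot\xi|)^2}.
\]
As $d\ge2$, we have $\int(1+h|v\cdot\xi|)^{-2}dv\les(h|\xi|)^{-1}$. Hence
\begin{equation}\label{Th}
\int\Theta(v,h)\,dv\les\e^2h\rho=h\delta\rho^2 .
\end{equation}
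The function $y\mapsto\int_0^he^{2ity}dt$ is $O(h/(1+h|y|))$, and its derivative is $O(h^2/(1+h|y|))$. If $|v-v'|\les\rho$, then $h|(v-v')\cdot\xi|\les|\xi|/\rho\les1$. Parseval's identity gives
\begin{equation}\label{ph}
\langle|\nabla\Phi_v|^2\rangle\les\Theta,\qquad
\langle|\Phi_v(\cdot+z,h)-\Phi_{v'}(\cdot,h)|^2\rangle\les(1+\rho|z|)^2\rho^{-2}\Theta .
\end{equation}
Now $[p,e^{ihH_k}]=e^{ihH_k}\nabla\Phi_v(\cdot-2hv,h)$, and $X_{kl}=0$ unless $|k-l|\le2\rho$. By \eqref{kato}, \eqref{Th} and \eqref{ph}, each term of the sum in \eqref{b} is $O(\delta\ell)$. This proves \eqref{b}.

{\sc Step 2: a commutator.} Let $\mu_{kl}$ be the joint spectral measure of $X_{kl}$ for left multiplication by $H_k$ and right multiplication by $H_l$. Put
\[
\mathcal E_{kl}=\int\frac{(s-s')^2}{\om(s)\om(s')}\,d\mu_{kl}
=\|\om_k^{-1/2}(H_kX_{kl}-X_{kl}H_l)\om_l^{-1/2}\|_2^2 .
\]
We claim that $\iint\mathcal E_{kl}\,dk\,dl\les\delta\ell^2$.

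If $k,l\notin\cS$, then $\mathcal E_{kl}=0$. If $k\in\cS$ and $l\notin\cS$, the commutator is $(V-|p-v_k|^2)X_{kl}$, and $\om_l\gtrsim\rho$ on the support of $X_{kl}$. By \eqref{kato}, $\mathcal E_{kl}\les\ell\e^2\rho^{d-2}$, so these pairs contribute $O(\delta\ell)$. The opposite case is symmetric.

For $k,l\in\cS$ we use, with $y=s-s'$,
\[
\frac{y^2}{\om(s)\om(s')}\le\frac{y^2}{\delta+|y|}\Big(\frac1{\om(s)}+\frac1{\om(s')}\Big),\qquad
\frac{y^2}{\delta+|y|}\les y^2+\int_1^{1/\delta}|e^{ihy}-1|^2\frac{dh}{h^2}.
\]
On the support of $X_{kl}$ we have $2(v_k-v_l)\cdot p=|p-v_l|^2-|p-v_k|^2=O(\delta)$. Thus $\int y^2d\mu_{kl}\les\e^2\rho^d$, and the term $y^2$ contributes $O(\e^2\rho/\delta)=O(\delta)$ in total. For the integral term, consider
\[
Y_h=e^{ihH_k}X_{kl}e^{-ihH_l}-X_{kl}
=e^{i\Phi_{v_k}}\,e^{2ih(v_k-v_l)\cdot p}X_{kl}\,e^{-i\Phi_{v_l}}-X_{kl}.
\]
Here $(e^{2ih(v_k-v_l)\cdot p}-1)X_{kl}$ is $h\delta$ times an adapted multiplier. By \eqref{kato} and \eqref{ph},
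\[
\|\om_k^{-1/2}Y_h\|_2^2+\|Y_h\om_l^{-1/2}\|_2^2\les\ell\rho^{d-1}\big(h^2\delta^2+\rho^{-2}\Theta(v_k,h)\big).
\]
The integral of this over $k,l$ is $O(\ell h\delta)$. Integration against $dh/h^2$ proves the claim. Since $(\sqrt{x/x'}-1)^2\le(x-x')^2/(xx')$ for $x,x'>0$, we obtain \eqref{a}.

{\sc Step 3: the projections.} If $s,s'$ lie on opposite sides of $t$, then either $(s-s')^2\gtrsim\om(s)\om(s')$ or $|s|,|s'|\les\delta$. Step 2 controls the first region. The second has total mass $\les\delta\int_\cS\|\om_k^{-1/2}\chi_k\|_2^2\,dk\les\delta\ell$. This proves the first part of \eqref{c}.

For $k\in\cS$, \eqref{flow} gives $\tau(\chi_ke^{ihH_k}\chi_k)=\langle e^{i\Phi_v(\cdot,h)}\rangle\,\nu(h)$, where $\nu$ is the value for $V=0$. We have $|\nu(h)|\les\rho^d(1+\rho|h|)^{-3}$. Since $\langle\Phi_v\rangle=0$, we also have $|\langle e^{i\Phi_v}\rangle-1|\le\e^2h^2$. By Fourier inversion, deleting $V$ changes $\tau(\chi_k\one(H_k<t)\chi_k)$ by at most
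\[
\int\e^2|h|\,|\nu(h)|\,dh\les\e^2\rho^{d-2}.
\]
The integral of this over $\cS$ is $O(\delta)$. For $V=0$, the multiplier $T^*P_tT$ equals $\one(|p|<1)$ outside a shell of width $O(\delta)$. This completes the proof.
\end{proof}

\subsection{The interaction between two directions}

For $k\in\cS'$ let $q_k=(p-v_k)/\rho$. On functions with frequencies in $B(k,\rho)$, define a positive periodic operator $G_k$ by
\[
(G_kw,w)=\sum_{|\gamma|\le d}\|\om_k^{1/2}q_k^\gamma w\|^2+\sum_\eta\frac\eta{\rho^2}\|[p,M_{k,\eta}]w\|^2 .
\]
Let $S_k=G_k^{-1/2}$, extended by zero. Since $\|H_kw\|\les\rho\|w\|$ for such $w$, we have for $|\gamma|\le d$
\begin{equation}\label{S}
\|\om_k^{1/2}q_k^\gamma S_k\|\le1,\qquad\|H_kq_k^\gamma S_k\|\les1,\qquad\|[q_k,M_{k,\eta}]S_k\|\le\eta^{-1/2}.
\end{equation}

\begin{lemma}\label{L2}
We have $\displaystyle\iint_{\cS'\times\cS'}\|S_lUS_k\|_2^2\,dk\,dl\les\delta\ell^4$.
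\end{lemma}

\begin{proof}
Fix $k,l$. Choose $\sigma=\pm1$ with $\sigma v_k\cdot v_l\ge0$, and put
\[
r=\rho\,(\rho+|v_k-\sigma v_l|),\qquad J=\rho^{d-1}\ell^2 .
\]
Write $\diag\Psi(x)=\Psi(x,x)$. By duality, $\|S_lUS_k\|_2$ is the supremum of $|\langle U\diag\Psi\rangle|$ over $\Psi=S_kZS_l$ with $\|Z\|_2\le1$. These kernels are smooth, and the frequencies of $\diag\Psi$ lie within $6\rho$ of $v_k-v_l$.

{\sc Step 1: size of the diagonal.} Let $\|Y\|_*^2=\sup_z\langle|Y(\cdot+z,\cdot)|^2\rangle$. This norm is invariant under adjoints. By \eqref{flow}, it does not increase under multiplication by $M_{k,\eta}$ or $M_{l,\eta}^*$. We claim that
\begin{align}
\|S_kY\|_*^2&\les J\,\|Y\|_2^2,\label{P}\\
\|q_k^\gamma\Psi q_l^{\gamma'}\|_*^2&\les J/r\qquad\text{for }|\gamma|+|\gamma'|\le1.\label{Tr}
\end{align}
For any unit vector $e$, the one-dimensional Sobolev inequality gives
\[
|w(x)|^2\les\rho\int\big(|w|^2+|e\cdot q_kw|^2\big)(x+te)\,dt .
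\]
Apply this in the first variable of the kernel $S_kY$, along $d-1$ orthonormal directions orthogonal to $v_k$. Then apply \eqref{sob} and \eqref{S}. This gives \eqref{P}.

If $|v_k-\sigma v_l|\le\rho$, then \eqref{Tr} follows from \eqref{P} or its adjoint, since $\|q^\gamma S\|^2\le1/\delta$. Otherwise use the $d-2$ directions orthogonal to both $v_k$ and $v_l$. Then use \eqref{sob} along $v_k$ in the first variable and along $v_l$ in the second. The $d$ integrations sweep out all $z\in\R^d$, with Jacobian $|v_k\wedge v_l|\approx r/\rho$. This gives \eqref{Tr}.

{\sc Step 2: spectral localization of the diagonal.} Let $e$ be a unit vector with $|e-v_k|\les r/\rho$. On periodic functions consider the self-adjoint operator
\[
L=2e\cdot p+(1-\sigma)V-2e\cdot(v_k-v_l).
\]
We have $p\diag Y=\diag[p,Y]$ and $\diag(VY)=\diag(YV)$. Therefore
\begin{equation}\label{id}
L\diag Y=\diag(H_kY-\sigma YH_l)+2\rho\diag\big((e-v_k)\cdot q_k\,Y-Y\,(e-\sigma v_l)\cdot q_l\big).
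\end{equation}
Let $\eta\ge r$, omit the index $\eta$, and take $Y=M_k\Psi M_l^*$. Then
$\Psi-Y=(1-M_k)\Psi+M_k\Psi(1-M_l^*)$.
By \eqref{M}, \eqref{S} and \eqref{P},
\[
\|\Psi-Y\|_*^2\les J/\eta,\qquad\|H_kY\|_*^2+\|YH_l\|_*^2\les J\eta .
\]
Write $q_kM_k=M_kq_k+[q_k,M_k]$. Using \eqref{Tr} for the first term, and \eqref{S} and \eqref{P} for the second, we get $\|q_kY\|_*^2\les J/r$. The same holds for $Yq_l$. These terms have coefficients $O(r)$ in \eqref{id}, so $\langle|L\diag Y|^2\rangle\les J\eta$. Hence
\[
\langle|\one(|L|\ge\eta)\diag\Psi|^2\rangle\les J/\eta .
\]
We sum over $\eta$, use \eqref{Tr} for $|L|\les r$, and apply the Cauchy--Schwarz inequality. For any periodic $\tilde U$ with the same Fourier coefficients as $U$ within $6\rho$ of $v_k-v_l$, this gives
\begin{equation}\label{pair}
\|S_lUS_k\|_2^2\les J\ell\,\Big\langle\big|(r+\min(1,|L|))^{-1/2}\tilde U\big|^2\Big\rangle .
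\end{equation}

{\sc Step 3: the pairs with $\sigma=1$.} Take $e=v_k$, and keep in $\tilde U$ only the frequencies with $|\xi-v_k+v_l|\le6\rho$. They satisfy $|\xi|\le3/2$, and on them $L$ has symbol $2v_k\cdot\xi-|\xi|^2+O(r)$. For given $k$ and $\xi$, the admissible $l$ have measure $O(1)$. Moreover
\[
\int\frac{dv}{\delta+\min(1,|2v\cdot\xi-|\xi|^2|)}\les\frac\ell{|\xi|}\qquad\text{for }0<|\xi|\le3/2 .
\]
By \eqref{pair} and \eqref{U}, these pairs contribute at most
$C\ell^4\sum_\xi|\hat U(\xi)|^2/|\xi|\les\delta\ell^4$.

{\sc Step 4: the pairs with $\sigma=-1$.} Group the pairs according to the cube $Q$, in a grid of side $\rho$, that contains $v_k-v_l$. Let $e$ be the direction of the centre of $Q$. Let $\tilde U=U_Q$ be the part of $U$ with frequencies within $6\rho$ of $Q$. Since $v_k+v_l$ is orthogonal to $v_k-v_l$, we have $|e-v_k|\les r/\rho$ and $e\cdot(v_k+v_l)=O(r)$. Thus
\[
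L=(2e\cdot p+2V)-4e\cdot v_k+O(r),
\]
where $O(r)$ is a scalar. The operator in parentheses depends only on $Q$. As $4e\cdot v=4-2|v-e|^2$,
\[
\sup_{t\in\R}\int_{|v-e|\le1}\frac{dv}{\delta+\min(1,|t-4e\cdot v|)}\les\delta^{-1/2}.
\]
Integrate this against the spectral measure of $U_Q$ for $2e\cdot p+2V$. For given $k$ and $Q$, the admissible $l$ again have measure $O(1)$. These pairs therefore contribute at most $C\ell^3\rho^{-1}\sum_Q\langle|U_Q|^2\rangle\les\delta\ell^3$.
\end{proof}

\subsection{Counting the eigenvalues}

\begin{proof}[Proof of Proposition \ref{P1}]
We work in a Bloch fibre. Let $A=p\cdot(1+b)p-1$, let $u\in H^1$, and put $z=\om^{1/2}Tu$. The multiplier $\zeta=\int_{\cS'}\chi_k^2\,dk$ equals $1$ for $||p|-1|\le\rho$ and vanishes for $||p|-1|\ge3\rho$.

{\sc Step 1.} We show that
\begin{equation}\label{red}
\Big|(Au,u)-(HTu,Tu)-\int U|\nabla\zeta u|^2\Big|\le\tfrac14\|z\|^2+C\delta\|u\|^2 .
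\end{equation}
First we check that
\begin{equation}\label{off}
\rho\,\|(1-\zeta)u\|_{H^1}^2\les\|z\|^2 .
\end{equation}
It suffices to treat each $\chi_ku$. If $k\notin\cS$, then $\om_k\gtrsim\rho(1+p^2)$ on the support of $\chi_k$. If $k\in\cS$, let $E$ project onto $\{|p-k|\le\rho,\ ||p|-1|\ge\rho\}$. Then $\rho\|Ew\|\le\|H_kw\|+\e\|w\|$. Apply this to $w=\one(|H_k|\le\rho)\chi_ku$, and bound the rest of $\chi_ku$ directly. This gives $\rho\|E\chi_ku\|^2\les\|\om_k^{1/2}\chi_ku\|^2$, and \eqref{off} follows.

Up to an operator of norm $O(\delta)$, the difference $A-T^*HT$ is
\[
p\cdot bp-\int_\cS\chi_kV\chi_k\,dk,
\]
a form bounded by $\e$ on $H^1$. Split $u=\zeta u+(1-\zeta)u$. By \eqref{off}, the terms containing $(1-\zeta)u$ are $O(\delta^{1/2}\|u\|\|z\|+\e\rho^{-1}\|z\|^2)$. On $\zeta u$ the form equals $p\cdot bp-V^\flat$. Finally
\[
p\cdot V^\flat p-V^\flat=\tfrac12\big((p^2-1)V^\flat+V^\flat(p^2-1)+(\Delta V^\flat)\big)
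\]
is $O(\e\rho)$ as a form on the range of $\zeta$. This proves \eqref{red}.

{\sc Step 2.} For $k\in\cS'$ and $1\le i\le d$, put $y_{i,k}=G_k^{1/2}p_i\chi_k^2u$. Then
\[
\int U|\nabla\zeta u|^2=\sum_i(K'y_i,y_i),
\]
where $K'$ has blocks $S_lUS_k$. The multipliers $m_k=q_k^\gamma p_i\chi_k^2$ are adapted, and $(m_ku)_k=X\om^{-1/2}z$ with $\|X\|\les1$. By \eqref{a} and \eqref{b},
\[
\sum_i\|y_i\|^2\le C\|z\|^2+\|K''z\|^2,\qquad\text{where }\|K''\|_2^2\les\delta\ell^2 .
\]
An operator $K$ has at most $c^{-2}\tr K^*K$ singular values above $c$. Hence there is a subspace of $H^1$, of codimension $O(\tr K'^*K'+\tr K''^*K'')$, on which $|\int U|\nabla\zeta u|^2|\le\frac14\|z\|^2$. On this subspace,
\begin{equation}\label{fin}
|(Au,u)-(HTu,Tu)|\le\tfrac12(|H|Tu,Tu)+C\delta\|u\|^2 .
\end{equation}
By Lemma \ref{L2}, the integral of its codimension over the fibres is $O(\delta\ell^4)$.

{\sc Step 3.} Take $t=C_1\delta$ with $C_1$ large, and then $c>0$ small. For $u\ne0$ satisfying \eqref{fin}, the spectral theorem gives
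\[
(Au,u)<0\ \Longrightarrow\ \|P_tz\|\ge c\|z\|,\qquad
\|(1-P_{-t})z\|\le c\|z\|\ \Longrightarrow\ (Au,u)<0 .
\]
Let $K=\om^{1/2}\Pi\om^{-1/2}-\Pi$. Every $z=\om^{1/2}Tu$ satisfies $z=(\Pi+K)z$. Conversely, if $y=\Pi y$, then $u=T^*\om^{-1/2}y$ lies in $H^1$ and gives $z=y+Ky$. Lemma \ref{count} therefore bounds the number of negative eigenvalues of $A$ from both sides. Integrating over the fibres and using \eqref{a} and \eqref{c}, we obtain $N(1+b;1)=c_d+O(\delta\ell^4)$.
\end{proof}

\section{Mixtures which lower the high eigenvalues}

We prove Proposition \ref{P2}; the letters of Section 3 now receive new meanings. Unless stated otherwise, operators are compressed to $\{|p|\le4\}$. By the min--max principle, this can only decrease $N_H(\lambda)=\tau\,\one(H<\lambda)$. Put
\[
\mathcal N_E(H)=\int N_H(\lambda)\,\frac{\eta\,d\lambda}{(\lambda-E)^2+\eta^2}.
\]
Let $R=(H-E-i\eta)^{-1}$, and suppose that $K=R^{1/2}WR^{1/2}=K_1+K_2$. Lemma \ref{second} gives
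\begin{multline}\label{det}
\mathcal N_E(H+W)-\mathcal N_E(H)=-\im\tau K+\tfrac12\im\tau K_1^2\\
+O\big(\|K_1\|\,\|K_1\|_2^2+\|K_1\|_2\|K_2\|_2+\|K_2\|_2^2\big).
\end{multline}

We shall pass from $\mathcal N_E$ to $N$ as follows. Suppose that $E\in[1,2]$, that $\|H'-p^2\|\les\e$, and that $\mathcal N_E(H')-\mathcal N_E(p^2)\ge G\gg\e\eta$. Since $|N_{H'}-N_{p^2}|\les\e$, the region $|\lambda-E|>1/2$ contributes $O(\e\eta)$. Hence
\begin{equation}\label{level}
N_{H'}(\lambda)\ge c_d\lambda^{d/2}+G/4\qquad\text{for some }\lambda\in[1/2,3].
\end{equation}

\subsection{The plane}

\begin{proof}[Proof of Proposition \ref{P2} for $d=2$]
Take $H=p^2$, $E=1$, $\eta=n^{-2}$ and $g=\kappa\eta$. Here $\kappa$ is a small constant and $n$ is large.

{\sc Step 1: two integrals.} For $|\xi|\ge1$ we have
\begin{equation}\label{J}
\int|R(p)R(p+\xi)|\,dp\les\eta^{-1/2}.
\end{equation}
Indeed, put $p=q-\xi/2$, with $q_1$ along $\xi$. One factor is $O((\eta+|q_1|)^{-1})$. The other is $O((\eta+|q_2^2+y|)^{-1})$ with $y=(q_1\pm|\xi|/2)^2-1$, and its integral in $q_2$ is $O(\eta^{-1/4}(\eta+|y|)^{-1/4})$. H\"older's inequality in $q_1$, with exponents $5/4$ and $5$, gives \eqref{J}.

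For $|\xi|=2$, use polar coordinates in $q$ and put $w=r^2-i\eta$. Then
\[
I:=\int(p\cdot(p+\xi))^2R(p)R(p+\xi)\,dp
=2\pi\int_0^3\frac{(r^2-1)^2\,r\,dr}{w\sqrt{w^2-4r^2}}+O(1),
\]
where the root has negative imaginary part. Its modulus is at least $r|4-r^2|^{1/2}$. Setting $r=t\sqrt\eta$, dominated convergence gives
\begin{equation}\label{I}
\sqrt\eta\,\im I\longrightarrow\pi\int_0^\infty\frac{t^2\,dt}{t^4+1}>0 .
\end{equation}

{\sc Step 2: the conductivity.} Choose rational points $\xi_1,\dots,\xi_n$ on the circle $|\xi|=2$ such that the points $\pm\xi_i$ are $c/n$-separated. Put $b_1=2g\sum_i\cos(\xi_i\cdot x)$. A nonzero vector is a sum of two points of a circle in at most two ways, so $\langle b_1^4\rangle\le3\langle b_1^2\rangle^2$, as observed by Zygmund \cite{Z}.

Truncate $b_1$ at the levels $\pm\eta\sqrt n$. This changes it by $O(\kappa g\sqrt n)$ in quadratic mean. Then apply $1-\phi(p)$, where $\phi\in C_c^\infty(B(0,2))$ is radial and equals $1$ on $B(0,1)$. The result is a function $b=b_1+b_2$ with
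\[
|b|\les n^{-3/2},\qquad\langle b_2^2\rangle\les\kappa^2g^2n,\qquad\hat b_2(\xi)=0\ \text{ for }|\xi|<1 .
\]

{\sc Step 3.} Let $K_i=R^{1/2}\,p\cdot b_ip\,R^{1/2}$. Then $\tau K=0$, and \eqref{J} and \eqref{I} give
\[
\im\tau K_1^2\gtrsim\kappa^2\eta,\qquad\|K_1\|_2^2\les\kappa^2\eta,\qquad\|K_2\|_2^2\les\kappa^4\eta .
\]
For each $p$, at most $C(1+n\sqrt t)$ indices satisfy $||p\pm\xi_i|^2-1|\le t$. Schur's test with weight $|R|^{1/2}$ therefore gives
\[
\|K_1\|\les g\sup_p\sum_{i,\pm}|R(p\pm\xi_i)|\les\kappa .
\]
For small $\kappa$, the right side of \eqref{det} is thus at least $c\kappa^2n^{-2}$. We take $n$ close to a large multiple of $\e^{-2/3}$ and apply \eqref{level}.
\end{proof}

\subsection{Dimension three}

Fix $s\in(0,1/100)$ and let $n$ be a large power of $2$. Put $\Lambda=n^s$, $\ell=\log n$ and
\[
\rho=\Lambda^{-12}n^{-1},\qquad D=\rho/n=\Lambda^{12}\rho^2,\qquad\delta=\Lambda\rho^2,\qquad\gamma=\Lambda^{-4}\rho^2,\qquad\eta=n^{-1/2}\rho^2 .
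\]
We shall obtain a gain of order $G_n$ at a contrast of order $\e_n$, where
\begin{equation}\label{par}
\e_n=\delta\sqrt n=\Lambda^{-23}n^{-3/2},\qquad G_n=n^2\rho^2\eta=\Lambda^{-48}n^{-5/2}\ge\e_n^{5/3+7s}.
\end{equation}
Note that $\e_n^2+\e_n\eta=o(G_n)$. We call an error \emph{negligible} if it can be made $O(n^{-m})$ for any prescribed $m$.

Let $r_i=\pm1$ be the Rudin--Shapiro signs, for which $|\sum_{i<n}r_iz^i|\le\sqrt{2n}$ on $|z|=1$ \cite{Ru}. Define
\[
V=2\delta\sum_{i=0}^{n-1}r_i\big[\cos\rho(x_1-ix_3/n)+\cos\rho(x_2-ix_3/n)\big],\qquad H=p^2+V .
\]
Then $|V|\les\e_n$. The fibres of $H$ are matrices on the sites $p\in k+\Gamma$, where $\Gamma=\rho(\mathbb Z^2\times n^{-1}\mathbb Z)$.

Let $E\in[1,2]$. We let $v$ run over the $2n^2$ vectors of length $\sqrt E$ parallel to some $(i/n,j/n,1)$ with $0\le i,j<n$. They are $c/n$-separated, and $1/n\gg\sqrt D$. Put $t_v(p)=2v\cdot(p-v)$, so that
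\[
p^2-E=t_v(p)+|p-v|^2 .
\]
A fibre splits into \emph{layers} on which $t_v$ is constant. Its values form an arithmetic progression with step at least $D$. For each integer $\nu$, at most four Fourier modes of $V$ shift the layers by $\nu$. The part $V_v$ of $V$ that preserves the layers is a sum of two cosines, whose frequencies form a basis of $\Gamma\cap v^\perp$.

Let $m(p)=D\phi(|p-v|^2/D)$, where $\phi$ is smooth and nondecreasing, $\phi(t)=t$ for $t\le1/8$, and $\phi(t)=1/4$ for $t\ge1$. Let $h(k)=m+V_v$ on the whole layer of $k$, and let $\varphi_k^0$ be its normalized ground state. The next lemma provides a flat piece of the energy surface near each $v$.

\begin{lemma}\label{flat}
There is $t_v^0=t_{-v}^0=O(\delta)$ with the following properties.
\begin{enumerate}
\item If $|t_v(k)|\les\Lambda^4\delta$, the lowest eigenvalue of $h(k)$ is $-t_v^0+O(\gamma)$. The rest of the spectrum lies at least $c\sqrt\Lambda\rho^2$ above it.
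\item If $|t_v(k)-t_v^0|\le\rho^2$, there is a unit vector $\varphi_k=\varphi_k^0+O(\Lambda^{-4})$, supported in $|p-v|^2\le D/8$, such that $(H-E-e_v(t_v(k)))\varphi_k$ is negligible. Here $e_v(t)=t-t_v^0+o(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta=\sqrt\Lambda\rho^2$. The potential $V_v$ has one minimum per cell of $v^\perp$. It is nondegenerate, with value $-4\delta$. We use the harmonic approximation \cite{Si}: as the depth of such a well tends to infinity, its low eigenvalues are asymptotic to those of the oscillator given by the Hessian. The first two eigenvalues of $|p_\perp|^2+V_v$ are therefore $-4\delta+(c_i+o(1))\beta$, with $c_2-c_1\gtrsim1$. This is uniform in $k$ by Dirichlet--Neumann bracketing, and in $v$ because the rescaled lattices stay in a compact family. Replacing $|p_\perp|^2$ by $m$ moves these eigenvalues by $O(t_v(k)^2+\delta^2/D)=o(\gamma)$, as one sees by eliminating the sites where $m\ge D/8$.

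For $|t_v(k)|\le10\delta$, consider the uncompressed matrix $\tilde H(k)=t_v(p)+m(p)+V$. On the layer $\nu\ne0$ its diagonal has modulus $\gtrsim|\nu|D$. By Schur's test with weights $|\nu|^{-1/2}$, the operator $V$ has relative form bound $O(\delta\ell/D)$ on these layers. Eliminating them at an energy $O(\delta)$ changes $t_v(k)+h(k)$ by $O(\delta^2\ell/D)=o(\gamma)$. The eliminated block of the resolvent is $O(1/D)$, and its product with the coupling to layer $0$ is $O(\delta\ell/D)$.

Consequently $\tilde H(k)$ has a simple eigenvalue
\[
\tilde e(k)=t_v(k)+\min\operatorname{spec}h(k)+O(\gamma),
\]
with eigenvector $\varphi^0_k+O(\Lambda^{-4})$. On a circle of radius $c\beta$ around it, the resolvent $\tilde R$ satisfies
\[
\|\tilde R\|\les\beta^{-1},\qquad\|m^{1/2}\tilde R\|\les\beta^{-1/2}.
\]
For the second bound we use $m\le h+4\delta$ on layer $0$, and $m\le D$ on the others.

Now $|\nabla m|^2\les m$, and $|\partial^Nm|\les D^{1-N/2}\le\beta^{1-N/2}$ for $N\ge2$. Differentiating the Riesz formula for $\tilde e$ along $v^\perp$ gives $|\partial_\perp^N\tilde e|\les\beta^{1-N/2}$ for every $N\ge1$. But $\tilde e$ is periodic under $\Gamma\cap v^\perp$, whose cell has diameter $O(\rho)$. Its oscillation along $v^\perp$ is therefore $O(\beta\Lambda^{-N/4})$, which is negligible.

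The derivative of $\tilde e$ with respect to $t_v(k)$ is $1+O(\sqrt D)$, and $\sqrt D\rho^2=o(\eta)$. We define $e_v$ by restricting $\tilde e$ to $\R v$, and let $t_v^0$ be its zero. Since $V$ is real, $t_v^0=t_{-v}^0$. This proves the first assertion.

Finally, conjugate $\tilde H$ by $e^f$, with $f=\min(|p-v|,1)/(\Lambda^2\rho)$. The entries of $V$ change by a factor $1+O(\Lambda^{-2})$, so the Riesz projection stays bounded; this is the argument of Combes and Thomas \cite{CT}. The eigenvector $\varphi$ thus satisfies $\|e^f\varphi\|\|e^{-f}\varphi\|\les1$. The second factor is $\gtrsim1$, because $(m\varphi_k^0,\varphi_k^0)\les\delta$. Hence $\varphi$ is $O(e^{-c\Lambda^4})$ outside $|p-v|^2\le D/8$. Inside this ball $\tilde H$ agrees with $H-E$. Truncating and normalizing gives $\varphi_k$.
\end{proof}

Let $F_v$ be the periodic projection onto the vectors $\varphi_k$. These projections are mutually orthogonal. After a modification of $H$ of negligible norm, the $\varphi_k$ are exact eigenvectors, so that $H$ commutes with every $F_v$. We make this modification; its effect on the estimates below is negligible. Put
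\[
\om=\eta+|H-E|,\qquad\om_0=\delta+|p^2-E| .
\]
Let $\chi(p_3)$ be a smooth cutoff, equal to $1$ for $|p_3|\ge0.4$ and to $0$ for $|p_3|\le0.3$. Let $C_v^\pm$ project onto $\{|p-v|\le1/9,\ t_v(p)\ge t_v^0\pm\rho^2\}$, where $\chi=1$.

\begin{lemma}\label{loc}
We have
\begin{gather}
\chi\,(\delta+|H-E|)^{-1}\chi\les\ell\,\om_0^{-1},\label{cmp}\\
\|\om_0^{1/2}C_v^-(1-F_v)\om^{-1/2}\|^2+\|\om_0^{1/2}C_v^+\om^{-1/2}\|^2\les\Lambda^{-4}\delta/\eta .\label{small}
\end{gather}
\end{lemma}

\begin{proof}
Let $|p_3|\ge1/4$. Along each of the four families of frequencies of $V$, the value $|p+\xi|^2$ is monotone with steps $\gtrsim D$. Hence
\begin{equation}\label{row}
\sum_\xi\frac{|\hat V(\xi)|}{y+||p+\xi|^2-E|}\les\frac\delta y+\frac{\delta\ell}D .
\end{equation}
Also $\|[V,\chi]\|\les n\delta\rho\le\delta$. Suppose that $\|u\|=1$ and $\|(H-E)u\|\le y$, where $y\ge C_1\delta$ with $C_1$ large. Then
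\begin{equation}\label{eq}
(p^2-E-iy)\chi u=-V\chi u+O(y).
\end{equation}
By \eqref{row} and Schur's test, the term with $V$ can be absorbed, and we get $\|(y+|p^2-E|)^{1/2}\chi u\|^2\les y$. Summing over dyadic $y$ proves \eqref{cmp}.

By \eqref{cmp}, the spectral region $|H-E|\ge\gamma$ contributes $O(\ell\delta/\gamma)$ to \eqref{small}, which is less than the stated bound. It remains to consider a unit vector $u$ in a fibre with $\|(H-E)u\|\le\gamma$. We must show that $\|\om_0^{1/2}C_v^\pm u\|^2\les\Lambda^{-4}\delta$, assuming $F_vu=0$ for the lower sign.

Let $P=\one(\om_0\ge\Lambda^4\delta)$. In Schur's test for $P\om_0^{-1/2}V\om_0^{-1/2}$ on $|p_3|\ge1/4$, one sum is $O(1)$ and the other is $O(\Lambda^{-4})$, by \eqref{row}. So \eqref{eq} with $y=C_1\delta$ gives $\|P\om_0^{1/2}\chi u\|^2\les\Lambda^{-4}\delta$.

The other sites of $C_v^\pm$ satisfy $|t_v(p)|+|p-v|^2\les\Lambda^4\delta\ll D$. They therefore lie in a single layer, on which $t_v=t$. Let $w$ be the restriction of $\psi u$ to this layer. Here $\psi(p)$ equals $1$ for $|p-v|^2\le D/32$, vanishes for $|p-v|^2\ge D/16$, and has gradient $O(D^{-1/2})$. Then
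\[
\|(t+h)w\|\les\gamma+\delta\rho D^{-1/2}+(\delta^2\ell/D)^{1/2}\|\om_0^{1/2}\chi u\|\les\gamma .
\]
The second term comes from $[V_v,\psi]$, and the third from the other layers.

If $t\ge t_v^0+\rho^2$, Lemma \ref{flat} gives $t+h\gtrsim\rho^2$, so $\|w\|\les\Lambda^{-4}$. If $|t-t_v^0|\le\rho^2$, the same bound holds for the part of $w$ orthogonal to $\varphi_k^0$. Moreover $(w,\varphi_k^0)=O(\Lambda^{-4})$, because $u\perp\varphi_k$ and $\|(1-\psi)\varphi_k^0\|^2\les\delta/D$. In both cases these sites contribute at most $\Lambda^4\delta\|w\|^2\les\Lambda^{-4}\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2} for $d=3$]
{\sc Step 1: the resonant gratings.} Put $\xi_v=(2+(t_v^0+\eta)/E)\,v$, so that
\begin{equation}\label{res}
t_v(p)+t_{-v}(p-\xi_v)=2(t_v^0+\eta).
\end{equation}
After a negligible change, the $\xi_v=-\xi_{-v}$ belong to $\rho\mathbb Q^3$ and are distinct and nonzero modulo $\Gamma$. With $g=\kappa\eta$, let
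\[
f_1=g\sum_v\pm e^{i\xi_v\cdot x},\qquad W_v=\pm g\,p\cdot e^{i\xi_v\cdot x}p,
\]
with equal signs for $v$ and $-v$. For any fixed $q$, Khintchine's inequality provides signs with $\langle|f_1|^q\rangle\les(gn)^q$. Truncating $f_1$ at the levels $\pm\Lambda gn$ gives a function $f$ with $|f|\le\e_n$ and $\langle|f-f_1|^2\rangle$ negligible. We apply \eqref{det} with
\[
W=p\cdot fp,\qquad K_1=R^{1/2}\sum_vF_vW_vF_{-v}\,R^{1/2}.
\]
The trace $\tau K$ is negligible, since no $\xi_v$ belongs to $\Gamma$.

{\sc Step 2: the main term.} By orthogonality of the $F_v$, we have $\|K_1\|\les\kappa$. The operators $h$ for $v$ and $-v$ have the same potential, and $\xi_v$ preserves the transverse momentum up to a negligible error. So $W_v$ couples the corresponding vectors $\varphi$ with a matrix element of modulus $gE(1+o(1))$. By \eqref{res}, their energies are $E+\eta\pm x+o(\eta)$. The variable $x$ ranges over an interval containing $[-\rho^2/2,\rho^2/2]$, and the transverse momentum over a cell of area $\approx\rho^2$. Since
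\[
\im\int_\R\frac{dx}{(\eta+x-i\eta)(\eta-x-i\eta)}=\frac\pi{2\eta},
\]
we obtain $\im\tau K_1^2\approx\|K_1\|_2^2\approx n^2\rho^2g^2/\eta=\kappa^2G_n$.

{\sc Step 3: the remainder.} Up to a negligible error, $K_2$ is the sum of the operators $R^{1/2}(W_v-F_vW_vF_{-v})R^{1/2}$. They are orthogonal for $\tau$, since the $\xi_v$ are distinct modulo $\Gamma$. We have
\[
W_v-F_vW_vF_{-v}=(1-F_v)W_v+F_vW_v(1-F_{-v}).
\]
Taking adjoints, it suffices to estimate $\|\om^{-1/2}(1-F_v)W_v\om^{-1/2}\|_2^2$. We split $W_v$ according to its outgoing momentum $p$.

If $|p-v|>1/10$, then $p$ or $p-\xi_v$ is at distance $\gtrsim1$ from the sphere of radius $\sqrt E$. A projection $P$ onto such momenta satisfies $\|Pu\|\les\|(H-E)u\|+\e_n\|u\|$. As $\e_n^2\le\eta$, this gives $\|P\om^{-1/2}\|\les1$. This part thus contributes $O(g^2\tau(\om^{-1}))$.

If $|p-v|\le1/10$, then by \eqref{res} either $p$ is a site of $C_v^-$, or $p-\xi_v$ is a site of $C_{-v}^+$. We use \eqref{small} on that side, and the norm $\|\cdot\|_2$ on the other. Since $\xi_v=2v+O(\delta)$, we obtain altogether
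\[
\|K_2\|_2^2\les g^2\Lambda^{-4}\frac\delta\eta\,\Theta(E),\qquad
\Theta(E)=\sum_v\Big[\tau(\om^{-1})+\tau\big(\chi\om^{-1}\chi\,\om_0(p+2v)^{-1}\big)\Big].
\]

{\sc Step 4: choice of the energy.} In this step $H$ is the unmodified operator, which does not depend on $E$. Let $E$ vary in an interval of length $\delta$ around $E_0$. Then $\om_0(p+2v)$ changes by a bounded factor, and the average of $\om^{-1}$ is at most $C\ell(\delta+|H-E_0|)^{-1}$. Moreover
\[
\int_{|p|\le4}\frac{dp}{\om_0(p)\,\om_0(p+2v)}\les\ell^2,
\]
because in dimension three the image of $dp$ under $p\mapsto(|p|^2,|p+2v|^2)$ has bounded density. With \eqref{cmp} this gives $\int_1^2\Theta\,dE\les n^2\ell^4$. The average over $E$ of our bound for $\|K_2\|_2^2$ is therefore $O(\Lambda^{-3}\ell^4G_n)=o(G_n)$.

Since $\langle V\rangle=0$, Duhamel's formula gives $|\tau(e^{itH}-e^{itp^2})|\les t^2\e_n^2$. Hence the average of $\mathcal N_E(H)-\mathcal N_E(p^2)$, against a fixed smooth probability density supported in $[1,2]$, is $O(\e_n^2)=o(G_n)$.

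Fix $\kappa$ small. By \eqref{det} and Step 2, some $E$ satisfies $\mathcal N_E(H+W)-\mathcal N_E(p^2)\gtrsim G_n$. By \eqref{level}, there is $\lambda\in[1/2,3]$ with $N_{H+W}(\lambda)\ge c_3\lambda^{3/2}+cG_n$.

{\sc Step 5: return to a conductivity.} Put $\sigma=(1-V/\lambda)^{-1/2}$ and $a=\sigma^2(1+f)$. Then $a=1+O(\e_n)$ and $\langle a\rangle=1+O(\e_n^2)$. Also $|\nabla\sigma|\les\e_n\rho$ and $|\Delta\sigma|\les\e_n\rho^2$. Let $w$ have frequencies in $|p|\le4$, and put $u=w/\sigma$. Integration by parts gives
\[
\int a|\nabla u|^2-\lambda|u|^2=\int(1+f)|\nabla w|^2+(V-\lambda)|w|^2+O(\e_n^2)\|w\|^2 .
\]
Thus $N(a;\lambda+C\e_n^2)\ge N_{H+W}(\lambda)$. The function $b=a/\langle a\rangle-1$ has mean zero and size $O(\e_n)$, and gives a relative gain $\gtrsim G_n$. Consecutive values of $\e_n$ have bounded ratios and $s$ is arbitrary, so \eqref{par} completes the proof.
\end{proof}

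\section{Appendix}

\begin{lemma}\label{count}
Let $\Pi,P$ be orthogonal projections with $\tr\Pi P\Pi<\infty$, let $K$ be a Hilbert--Schmidt operator, and let $0<c<1$. Put $\mathcal R=\tr K^*K+\tr|[P,\Pi]|^2$.
\begin{enumerate}
\item A subspace on which $z=(\Pi+K)z$ and $\|Pz\|\ge c\|z\|$ has dimension at most $\tr\Pi P\Pi+C_c\mathcal R$.
\item The range of $\Pi$ contains a subspace of dimension at least $\tr\Pi P\Pi-C_c\mathcal R$ on which $y\mapsto z=y+Ky$ is injective and $\|(1-P)z\|\le c\|z\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q=\Pi P\Pi$. Then $\tr(Q-Q^2)\le\mathcal R$. So for fixed $t\in(0,1)$, the number of eigenvalues of $Q$ in $[t,1]$ is $\tr Q+O(\mathcal R)$. Also $\|Kz\|\le\frac c4\|z\|$ on a subspace of codimension $O(\mathcal R)$. In the first assertion, the vectors of this subspace satisfy $(Qz,z)\ge\frac{c^2}4\|z\|^2$, and the min--max principle applies. For the second, intersect this subspace with the range of $\one(Q\ge1-c^2/16)$.
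\end{proof}

\begin{lemma}\label{second}
Formula \eqref{det} holds for bounded periodic self-adjoint operators $H,W$ compressed to $\{|p|\le4\}$.
\end{lemma}

\begin{proof}
The fibres are finite matrices. Let $\mu_i$ be the eigenvalues of $K$ in a fibre. For $t\in[0,1]$,
\[
\det(H+tW-E-i\eta)=\det(H-E-i\eta)\prod_i(1+t\mu_i)\ne0 .
\]
Following the argument of this determinant, we see that the fibre contributes $-\sum_i{\rm Arg}(1+\mu_i)$ to the left side of \eqref{det}. We have
\[
|{\rm Arg}(1+\mu)-\im(\mu-\mu^2/2)|\les\phi(|\mu|),\qquad\phi(x)=\frac{x^3}{1+x}.
\]
The function $\phi$ is convex and increasing. Weyl's inequality therefore bounds $\sum\phi(|\mu_i|)$ by $\sum\phi(s_i(K))$, where the $s_i$ are the singular values. Since $s_{2i-1}(K)\le s_i(K_1)+s_i(K_2)$, this sum is $O(\|K_1\|\tr K_1^*K_1+\tr K_2^*K_2)$. It remains to expand $\tr K^2$ and integrate over the fibres.
\end{proof}

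\end{document}
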